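# The Epoch-Reinvest Algorithm for Contextual Bandits with Piecewise Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Epoch-Reinvest is an algorithm for i.i.d. contextual bandits. It competes with a hypothesis class $\mathcal H$, and also with policies that cut the context space into $s$ pieces, such as intervals or boxes, and use a different member of $\mathcal H$ on each. We prove three things about it.

1. A regret bound $\rho(T)$ for $\mathcal H$ that grows at least like $\sqrt T$ becomes the bound $\tilde O(s\,\rho(T/s))$ for all $s$ simultaneously. The algorithm is told neither $s$, nor the pieces, nor $T$.
2. With $k$ arms and $m$ hypotheses, it is oracle-efficient and has regret $\tilde O(\sqrt{ksT\ln m})$. This is optimal up to logarithms even when the pieces are known. Earlier bounds that are optimal at $s=1$ grow linearly in $s$.
3. For smooth mean rewards, it attains the minimax regret exponent without knowing the smoothness and without a self-similarity assumption.

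## 1 Introduction

In a contextual bandit problem, a player repeatedly sees a context, pulls one of $k$ arms, and learns the reward of that arm alone. Performance is measured against a hypothesis class fixed in advance. A small class may contain no good policy, while a large one is expensive to explore.

Consider placing ads on web pages. One targeting rule might serve every page well, or the pages might fall into thousands of segments that each need their own rule. A supervised learner can let the data choose the segmentation. A bandit player has a harder task, because the exploration needed to learn many segments is ruinous when one would have sufficed. We show that the player can nevertheless do almost as well as if it knew the segmentation.

**Prior Work.** The closest results fall into three groups.

1. *A single class.* Epoch-Greedy (Langford & Zhang, 2007) converts a supervised bound with complexity term $S$ into regret $O(S^{1/3}T^{2/3})$. For $m$ hypotheses, Exp4 has regret $O(\sqrt{kT\ln m})$ (Auer et al., 2002). Agarwal et al. (2014) match this up to logarithms with an optimization oracle, and Banihashem and Hajiaghayi (2026) give an oracle-efficient algorithm for adversarial losses. These algorithms tune their exploration to the size of the class.

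2. *Model selection.* Foster et al. (2020) asked whether one algorithm can be optimal for every class in a nested sequence. Marinov and Zimmert (2021) showed that this is impossible in general. For $s$-piece policies, general methods such as Exp4 with a prior give
$$\tilde O\big((\lambda+s/\lambda)\sqrt{kT\ln m}\big),\tag{1}$$
where $\lambda\ge1$ must be chosen beforehand. The nearest-neighbour algorithm of Pasteris et al. (2023) has a trade-off of the same form. To our knowledge, no better simultaneous bound was known, even for step functions of one variable.

3. *Smooth rewards.* The minimax rates for known smoothness are due to Rigollet and Zeevi (2010), Perchet and Rigollet (2013), and Hu et al. (2022). Gur et al. (2022) show that adaptation to the smoothness is impossible for some smoothness and margin parameters. They, and earlier Qian and Yang (2016), adapt under a self-similarity condition on the rewards.

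We borrow three ideas. Random trials at many scales come from nonstationary bandits (Auer et al., 2019; Wei & Luo, 2021). Judging a piecewise class from a few random blocks comes from property testing (Blum & Hu, 2018). Paying for risk out of a surplus over a baseline appears in Even-Dar et al. (2008) and Wu et al. (2016).

**What we do.** We strengthen the Epoch-Greedy theorem, and its $\sqrt T$ successors, from a guarantee against $\mathcal H$ to a guarantee against all piecewise-$\mathcal H$ policies at once. The trade-off in (1) disappears. The new step is to show that improvements found in small cells pay for the search for further ones, so that the search spreads geometrically whenever it is worthwhile.

1. Section 2 sets up the problem and a test for improvement.
2. Section 3 gives the algorithm and its regret bound.
3. Section 4 gives applications and lower bounds.

## 2 Contextual bandits

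Throughout Sections 2 and 3, $C$ denotes a universal constant that may change between occurrences.

**Definition 2.1 (Problem and regret)** *In each round, $(x,r_1,\dots,r_k)\in\mathcal X\times[0,1]^k$ is drawn independently from an unknown distribution $P$, whose context marginal is $D$. The player sees $x$, pulls an arm $a$, and sees $r_a$. A policy $f$ is a possibly randomized map from contexts to arms, with expected reward $R(f)$. The regret of an algorithm $\mathcal A$ against $f$ is*
$$\Delta R(\mathcal A,f,T)=TR(f)-\mathbf E\sum_{t=1}^T r_{a_t,t}.$$

For $g\subseteq\mathcal X$ with $D(g)>0$, we write $R_g(f)$ for the expected reward given $x\in g$.

**Definition 2.2 (Piecewise hypothesis)** *Fix a class $\mathcal H$ of policies and finite partitions $\mathcal P_1,\dots,\mathcal P_J$ of $\mathcal X$. A policy $f$ is a piecewise hypothesis with pieces $g_1,\dots,g_s$ if these sets partition $\mathcal X$, each is a cell of some $\mathcal P_j$, and on each of them $f$ agrees with some member of $\mathcal H$.*

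Different pieces may come from different partitions. Our bounds do not depend on the number of cells. We access $\mathcal H$ only through an existing bandit algorithm.

**Definition 2.3 (Base algorithm)** *A base algorithm takes a horizon $\tau$ and an extra policy $\pi$. Let $p_i$ be the policy it uses in round $i$, and let $R^*=\sup_{h\in\mathcal H\cup\{\pi\}}R(h)$. It has regret bound $\rho$ if, for all $P$, $\pi$ and $t\le\tau$,*
$$\mathbf E\Big(tR^*-\sum_{i=1}^tR(p_i)\Big)_+\le\rho(\tau).$$
*We require that $\rho(0)=0$, that $\rho(1)\ge1$, and that on $(0,\infty)$ the ratio $\rho(t)/t$ is nonincreasing and $\rho(t)/\sqrt t$ is nondecreasing.*

Such a $\rho$ is nondecreasing and subadditive, and for all $t,t'>0$,
$$\frac{\rho(t)}{t}\le\max\Big\{1,\sqrt{t'/t}\Big\}\frac{\rho(t')}{t'}.\tag{2}$$

A randomized $\pi$ can be treated as deterministic by appending its random seed to the context. This gives two examples of base algorithms.

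- Epoch-Greedy, with a distribution-free generalization bound $\sqrt{S/n}$ for $\mathcal H\cup\{\pi\}$ and $S\ge1$, has $\rho(t)=CS^{1/3}t^{2/3}$. Its analysis bounds each round's regret by a nonnegative quantity, so it covers the positive part above.
- For a class of size $m$, Theorem 2 of Agarwal et al. (2014) bounds the realized regret of their oracle-efficient algorithm after $t$ rounds by $O(\sqrt{kt\ln(tm/\delta)}+k\ln(tm/\delta))$, with probability $1-\delta$. The realized regret differs from the quantity in Definition 2.3 by a martingale with bounded increments. Taking $\delta=1/\tau$, and using that regret is at most $t$, we may take
$$\rho(t)=C\sqrt{kt\ln(m(t+2))}.\tag{3}$$

We now turn a base algorithm into a test. Fix $n=2^\ell$ with $\ell\ge1$, and put
$$\epsilon_\tau=6\ell\rho(\tau)/\tau.$$
A *comparison* runs the base algorithm for $\tau$ rounds and then plays $\pi$ for $\tau$ rounds. It passes if the first average reward exceeds the second by at least $2\epsilon_\tau$. Its candidate is the mixture $\bar p=\tau^{-1}\sum_{i\le\tau}p_i$.

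A *trial* with parameters $(\pi,\tau)$ makes $6\ell$ independent comparisons, and so lasts $12\ell\tau$ rounds. It returns the candidate of the first comparison that passes, if there is one. We call the trial *false* if it returns a policy whose reward is below $R(\pi)+\epsilon_\tau$.

**Lemma 2.1** *A trial has the following properties.*

1. *For each $t\le12\ell\tau$, its expected reward in the first $t$ rounds is at least $tR(\pi)-\tau\epsilon_\tau$.*
2. *It is false with probability at most $n^{-6}$.*
3. *If $R(h)\ge R(\pi)+4\epsilon_\tau$ for some $h\in\mathcal H$, it returns a policy with probability at least $1-n^{-6}$.*

**Proof** Each comparison, complete or not, loses at most $\rho(\tau)$ against $\pi$ in expectation. This gives the first claim.

Let $X$ be the difference of the two averages in a comparison. Then $\tau(X-R(\bar p)+R(\pi))$ is a sum of $2\tau$ martingale differences, each with range of length at most one. By the Hoeffding–Azuma inequality, each tail beyond $\tau\epsilon_\tau$ has probability at most $e^{-\tau\epsilon_\tau^2}\le e^{-36\ell^2}$. A union bound gives the second claim.

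By Markov's inequality, $R(\bar p)\ge R^*-\epsilon_\tau$ with probability at least $5/6$. Under the hypothesis of the third claim, each comparison therefore passes with probability at least $1/2$. All of them fail with probability at most $2^{-6\ell}$. ∎

## 3 Exploration with the Epoch-Reinvest algorithm

A trial can be run inside one cell by using only the rounds whose context falls there. We cannot afford to try every cell of a fine partition, so we start with a few random ones.

Suppose a trial succeeds. Each later visit to that cell earns at least $\epsilon_\tau$ more than $\pi$ would, while a new trial costs at most $\tau\epsilon_\tau$. Thus *every $\tau$ visits to improved cells pay for one more trial*.

To see when this process takes off, suppose that $s$ cells of equal probability can be improved, and that their total probability is $w$. In $N$ rounds, one improved cell pays for about $Nw/(s\tau)$ trials, and each finds another such cell with probability about $w$. The process grows unless $w\lesssim\sqrt{s\tau/N}$. When $\epsilon_\tau\approx\sqrt{S/\tau}$, the reward per round left uncollected is then about $w\epsilon_\tau\lesssim\sqrt{sS/N}$, which is the rate we want.

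When the improvable cells are clustered, it helps to spend earnings near their source. We therefore place each partition $\mathcal P_j$ at the bottom of a tree of depth $b$. The levels are successively finer partitions, with repetitions allowed. The root is $\mathcal X$, and the leaves are the cells of $\mathcal P_j$. There are two versions.

- **Flat.** The partitions are arbitrary and $b=1$.
- **Nested.** Here $\mathcal P_1=\{\mathcal X\}$, and $\mathcal P_{j+1}$ splits each cell of $\mathcal P_j$ into at most two. We take $b=\lceil\sqrt J\rceil$. Level $i$ of the tree for $\mathcal P_j$ is $\mathcal P_{\min\{j,1+ib\}}$.

Figure 1 gives the search, which we call a campaign.

> **Campaign$(\pi,j,\tau)$**, with segment length $N$
>
> Initially no leaf of the tree for $\mathcal P_j$ is *won*. Outside trials, play the stored policy on won leaves and $\pi$ elsewhere. Run $Q=(\ell+1)^b$ phases, each consisting of three segments of $N$ rounds.
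>
> 1. **Earn.** For each internal node $g$, count the number $V_g$ of contexts that fall in won leaves inside $g$. Give $g$ exactly $\lfloor V_g/(b\tau)\rfloor$ tickets. Give the root $\lfloor\sqrt{N/\tau}\rfloor$ additional free tickets.
> 2. **Mark.** If $g$ holds $\nu$ tickets, the first $\nu$ contexts that fall in $g$ mark their leaves.
> 3. **Try.** In each marked leaf that is not yet won, run a trial with parameters $(\pi,\tau)$. If it finishes within the segment and returns a policy, store that policy. The leaf is won from the end of the phase.
>
> Tickets and marks expire after each phase. Return the policy that uses the stored policies on won leaves and $\pi$ elsewhere.

Figure 1: A search financed by its own gains

Given the sequence of leaves visited in a Try segment, the samples in a leaf $c$ are i.i.d. from $P(\cdot\mid x\in c)$. Hence Lemma 2.1 applies to each trial with $R_c$ in place of $R$.

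**Proposition 3.1** *Suppose $N\ge1$ and $3NQ\le n$. Put $\theta=\sqrt{b\tau/N}$ and $K=200\ell$. Let $I$ be a set of leaves such that each $c\in I$ has $D(c)\ge K\theta^2$ and has $R_c(h)\ge R_c(\pi)+4\epsilon_\tau$ for some $h\in\mathcal H$. Call a node relevant if it contains a member of $I$, and let $s_g$ be the number of relevant children of $g$. With probability at least $1-n^{-5}$, the leaves won by the campaign have total probability at least*
$$\sum_{c\in I}D(c)-2\sum_{g}\min\Big\{D(g),\,(K+1)\theta\sqrt{s_gD(g)}\Big\},$$
*where the second sum is over relevant internal nodes.*

**Proof** Assume $I$ is nonempty. Working upward, we assign each relevant node a *yield* $y(g)$ and a set of leaves called its *seeds*.

A leaf $c\in I$ has yield $D(c)$ and is its own seed. For an internal node $g$, put $u_g=\theta\sqrt{D(g)/s_g}$, and call a relevant child *large* if its yield is at least $u_g$. The seeds of $g$ are those of its large children, and
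$$y(g)=\Big(\sum_{g'\text{ large}}y(g')-Ks_gu_g\Big)_+.$$
By induction, the seeds of $g$ have total probability at least $y(g)$. In particular, $y(g)\le D(g)$. The total yield of the relevant children exceeds $y(g)$ by at most $\min\{D(g),(K+1)s_gu_g\}$.

It therefore suffices to win probability $y(\mathcal X)$ whenever $y(\mathcal X)>K\theta$. If instead $y(\mathcal X)\le K\theta$, the factor 2 makes the stated bound nonpositive.

*A good event.* Fix a phase and a relevant node $g$. Let $w$ be the probability of the won leaves in $g$ at the start of the phase. We require the following.

(a) In each of the Mark and Try segments, $g$ receives at least $ND(g)/2$ contexts. If $w\ge K\theta^2$, then also $V_g\ge Nw/2$.

(b) If $g\in I$ and a trial in $g$ finishes, it returns a policy.

(c) Suppose $g$ is internal and $w\ge\max\{K\theta^2,u_g\}$. Consider the first $\nu=\lfloor w/(2\theta^2)\rfloor$ contexts in $g$ during the Mark segment, padded with independent draws if there are too few. Call a large child *reached* if one of its seeds is already won or contains one of these contexts. Then either these contexts reach at least $w/u_g$ new large children, or the unreached large children have total yield at most $Ks_gu_g$.

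Each count in (a) is binomial with mean at least $K$, so it fails with probability at most $e^{-K/8}\le n^{-6}$. Lemma 2.1 gives the same bound for (b).

For (c), reveal the contexts one at a time. Until the second alternative holds, each reaches a new large child with conditional probability at least $Ks_gu_g/D(g)=K\theta^2/u_g$. The corresponding binomial has mean at least $Kw/(4u_g)\ge K/4$. By the Chernoff bound, (c) fails with probability at most $e^{-K/32}\le n^{-6}$.

We also require the free tickets of the first phase to mark a seed of the root. There are at least $1/(2\theta)$ of them and $y(\mathcal X)>K\theta$, so this fails with probability at most $e^{-K/2}$.

There are at most $(b+1)/(K\theta^2)\le N/100$ relevant nodes. Hence all requirements hold in all phases with probability at least $1-n^{-5}$. Assume that they do.

By (a), each member of $I$ receives at least $100\ell\tau$ contexts in every Try segment. By (b), it is therefore won once it is marked. Also by (a), a node as in (c) holds at least $\nu$ tickets and receives at least $\nu$ contexts. So every reached child has a won seed when the phase ends.

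*Growth.* Put $t_i=(\ell+1)^i-1$. We claim that if a node $g$ at height $i$ has a won seed, then $t_i$ phases later the won leaves in $g$ have probability at least $y(g)$. This is immediate for $i=0$.

For $i\ge1$, let $Y$ be the total yield of the large children that have a won seed. Initially $Y\ge u_g$. After $t_{i-1}$ phases, the induction hypothesis gives $w\ge Y$. We also have $w\ge K\theta^2$, since a member of $I$ is won. By (c), one more phase either doubles $Y$ or makes $Y\ge y(g)$.

Since $s_g\le\theta^{-2}$, we have $D(g)/u_g\le\theta^{-2}\le N<2^\ell$. Thus $Y$ cannot double $\ell$ times, and $Y\ge y(g)$ after at most $\ell$ such cycles. Another $t_{i-1}$ phases give $w\ge y(g)$. The total number of phases is at most $\ell(t_{i-1}+1)+t_{i-1}=t_i$, which proves the claim.

The root has a won seed after the first phase, and $1+t_b=Q$. ∎

The full algorithm, in Figure 2, runs campaigns with random parameters.

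> **Epoch-Reinvest**
>
> Start with any policy $\pi$. For $\ell=1,2,\dots$, run an epoch of $n=2^\ell$ rounds as follows.
>
> 1. Set $M=6J\ell^2$ and $N=\lfloor n/(3MQ)\rfloor$.
> 2. If $N\ge1$, repeat $M$ times: draw $j\in\{1,\dots,J\}$ and $\tau\in\{1,2,4,\dots,n/2\}$ independently and uniformly, and replace $\pi$ by the output of Campaign$(\pi,j,\tau)$.
> 3. Play $\pi$ for the rest of the epoch.

Figure 2: The Epoch-Reinvest algorithm

The partitions, the class and the base algorithm may be chosen afresh at the start of each epoch, using earlier data.

**Definition 3.1 (Cost of a piecewise hypothesis)** *In the epoch of length $n=2^\ell$, a hypothesis $f$ with pieces $g_1,\dots,g_s$ has cost*
$$\mu_n(f)=\begin{cases}J\ell^4\,s\,\rho(n/s)&\text{in the flat version},\\[2pt] (\ell+1)^{2b+5}\sum_{i=1}^s\rho\big(nD(g_i)\big)&\text{in the nested version}.\end{cases}$$

**Theorem 3.1** *Let $f$ be any policy. For each epoch length $n$, let $f_n$ be any piecewise hypothesis of that epoch, possibly depending on earlier epochs. For all $P$ and $T$,*
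$$\Delta R(\text{Epoch-Reinvest},f,T)\le C\sum_{n=2^\ell\le2T}\mathbf E\Big[n\big(R(f)-R(f_n)\big)_++\mu_n(f_n)\Big].$$

When nothing changes between epochs, we can take $f_n=f$. Since $\rho(t)/\sqrt t$ is nondecreasing, the sum is then dominated by a geometric series.

**Corollary 3.1** *Fix the class, the base algorithm and the partitions. Simultaneously for every piecewise hypothesis $f$, with any pieces $g_1,\dots,g_s$, the flat version has regret at most*
$$CJ\ln^4(2T)\;s\,\rho(T/s),$$
*and the nested version has regret at most*
$$C\,(\log_2 4T)^{2\lceil\sqrt J\rceil+5}\sum_{i=1}^s\rho\big(TD(g_i)\big).$$

The last sum corresponds to a player who knows the pieces and runs one copy of the base algorithm on each. Its prefactor is $T^{o(1)}$ when $J=O(\ln T)$.

**Proof** (of Theorem 3.1) Fix an epoch and condition on the earlier ones. Write $\mu=\mu_n(f_n)$, and let $\pi_n$ and $\pi_{2n}$ be the policies at the start and end of the epoch. We prove two statements.

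- **Cost.** Over any initial part of the epoch, the expected regret against $\pi_n$ is at most $C\mu$.
- **Progress.** $R(f_n)-\mathbf ER(\pi_{2n})\le C\mu/n$.

These imply the theorem. The regret against $f$ in an epoch is at most $n(R(f)-\mathbf ER(\pi_n))_++C\,\mathbf E\mu$, and the first term is controlled by the progress of the preceding epoch. The first epoch contributes at most 2.

In both versions, subadditivity gives $\ell MQ\rho(n)\le C\mu$. If $N=0$, then $n<3MQ\le C\mu$ and both statements are trivial. So let $N\ge1$, in which case $n/N\le6MQ$.

At most $n$ trials finish in the epoch, so the probability that any is false is at most $n^{-5}$. As long as none is false, each campaign raises $R(\pi)$ by at least $\epsilon_\tau$ times the probability it wins.

*Cost.* Consider a phase before which no trial of the epoch was false, so that $R(\pi)\ge R(\pi_n)$. Rounds outside trials have nonnegative expected gain over $\pi$. The Earn segment gains at least $\epsilon_\tau\mathbf EV_{\mathcal X}$, and it ends before any trial begins.

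Each of the $b$ internal levels earns at most $V_{\mathcal X}/(b\tau)$ tickets. By Lemma 2.1, the trials therefore lose at most
$$\epsilon_\tau\mathbf EV_{\mathcal X}+\big\lfloor\sqrt{N/\tau}\big\rfloor\,6\ell\rho(\tau)\le\epsilon_\tau\mathbf EV_{\mathcal X}+6\ell\rho(N)$$
in expectation, even if they are cut short. Any initial part of the phase thus loses at most $6\ell\rho(N)$. Summing over phases and allowing for false trials gives $6\ell MQ\rho(N)+n^{-4}\le C\mu$.

*Progress.* Consider one campaign, condition on its input $\pi$, and let $G=R(f_n)-R(\pi)$. For the pieces of $f_n$ with positive probability, write
$$v_i=D(g_i),\qquad\gamma_i=R_{g_i}(f_n)-R_{g_i}(\pi),$$
so that $G=\sum_iv_i\gamma_i$.

Label each piece with $\gamma_i\ge4\epsilon_{n/2}$ by a pair $(j,\tau)$. Here $\mathcal P_j$ is one partition containing the piece, and $\tau$ is the smallest power of two with $4\epsilon_\tau\le\gamma_i$. Since $4\epsilon_1>1$ and $\epsilon_{\tau/2}\le\sqrt2\,\epsilon_\tau$, we have $\gamma_i\le6\epsilon_\tau$.

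Call a labelled piece *light* if $v_i<K\theta^2$, with $\theta$ computed from its label. Let $I_{j,\tau}$ be the set of the other pieces labelled $(j,\tau)$. Then
$$G\le4\epsilon_{n/2}+6\sum_{i\text{ light}}\epsilon_{\tau_i}v_i+6\sum_{j,\tau}\epsilon_\tau\sum_{c\in I_{j,\tau}}D(c),\tag{4}$$
and Proposition 3.1 applies to each $I_{j,\tau}$.

For $v,\sigma>0$, inequality (2) with $t=\tau$ and $t'=Nv/\sigma$ gives
$$\epsilon_\tau\min\big\{v,(K+1)\theta\sqrt{\sigma v}\big\}\le C\ell^2\sqrt b\;\frac{\sigma\rho(Nv/\sigma)}{N}.\tag{5}$$
This bounds the error terms of Proposition 3.1. With $\sigma=1$, it also bounds the light terms of (4). Define
$$W=\sum_i\rho(Nv_i)+\sum_{j,\tau}\sum_gs_g\,\rho\big(ND(g)/s_g\big),$$
where the inner sum is over the internal nodes relevant for $I_{j,\tau}$. The remaining term of (4) satisfies $4\epsilon_{n/2}\le24\ell\rho(N)/N\le24\ell W/N$.

Let $G'$ be the gap after the campaign. The probability of a false trial or of failure in Proposition 3.1 is at most $2n^{-5}$. Averaging over the $J\ell$ choices of $(j,\tau)$ gives
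$$G-\mathbf EG'\ge\frac1{6J\ell}\Big(G-C\ell^2\sqrt b\,\frac WN\Big)-4n^{-5}.\tag{6}$$
We next check that $\ell^2\sqrt b\,W/N\le C\mu/n$ in both versions.

In the flat version, the only internal node is the root. Every term of $W$ has the form $\sigma\rho(Nv/\sigma)$. Over all terms, the values of $v$ sum to at most $1+J\ell$, and those of $\sigma$ sum to at most $2s$. By (2) with $t'=n/s$,
$$\frac{\sigma\rho(Nv/\sigma)}N\le\Big(v+\sqrt{\frac{n\sigma v}{sN}}\Big)\frac{s\rho(n/s)}n.$$
The Cauchy–Schwarz inequality and $n/N\le CJ\ell^3$ give $W/N\le CJ\ell^2s\rho(n/s)/n$, as required.

In the nested version, $s_g\le2^b$, so $s_g\rho(ND(g)/s_g)\le2^{b/2}\rho(ND(g))$. A relevant node contains a piece, and is therefore a union of pieces because the partitions are nested. Applying subadditivity on each level gives
$$W\le2J\ell b\,2^{b/2}\sum_i\rho(nv_i).$$
Now $n/N\le36J\ell^2(\ell+1)^b$ and $J^2b^{3/2}\le C2^{b/2}$. Since $2\le\ell+1$, the required bound follows.

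Finally, iterate (6) over the $M=6J\ell^2$ campaigns, starting from $G\le1$. The expected final gap is at most $e^{-\ell}+C\mu/n+4Mn^{-5}\le C\mu/n$. ∎

## 4 Examples

Below, $\tilde O$ hides powers of $\ln T$. These powers and the constants may depend on the dimension $d$.

### 4.1 Finite hypothesis space with an unknown segmentation

Let $|\mathcal H|=m\ge2$. Suppose each context has $d$ real attributes, along with any other features. Let $f$ partition the attribute space into $s$ axis-parallel boxes and use a member of $\mathcal H$ on each.

This includes all decision trees on the attributes with $s$ leaves and a hypothesis at each leaf. With $d=1$, it includes every pruning of a fixed taxonomy of any size, because ordering the leaves makes each category an interval. We assume nothing about $P$.

In the epoch of length $n$, the $n/2$ contexts of the previous epoch cut each axis into at most $n+1$ elementary intervals: the observed values and the open gaps. Grouping these into consecutive blocks of $1,2,\dots,2^{\ell+1}$ gives $\ell+2$ partitions of the axis. Run the flat version with their $J=(\ell+2)^d$ products and the base algorithm in (3).

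To define $f_n$, round each attribute to a fixed point of its elementary interval before deciding which box applies. Each rounded box is a disjoint union of at most $(2\ell+4)^d$ cells. Hence $\mu_n(f_n)=\tilde O(\sqrt{ksn\ln m})$.

Rounding matters only in open gaps that contain one of the at most $2ds$ box endpoints. By exchangeability, the gap containing a given point has expected probability at most $4/n$. So
$$n\,\mathbf E(R(f)-R(f_n))_+\le\min\{n,8ds\}\le\sqrt{8dsn}.$$
Theorem 3.1 now gives, for all $s$ and all such $f$ simultaneously,
$$\Delta R(\text{Epoch-Reinvest},f,T)=\tilde O\big(\sqrt{ksT\ln m}\big).\tag{7}$$
The algorithm needs an optimization oracle only for $\mathcal H$. With Epoch-Greedy as the base algorithm, the same argument gives $\tilde O((sS)^{1/3}T^{2/3})$.

For comparison, fix $k$ and $m$, and tune (1) to be optimal at $s=1$. It is then vacuous at $s=\sqrt T$, where (7) is $\tilde O(T^{3/4})$.

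The rate (7) is optimal up to logarithms for each $s$. Let $m\ge k$, and let $\mathcal H$ contain all functions of a feature with $\lfloor\log_km\rfloor$ values. The $s$-piece policies then include all tables on $q=s\lfloor\log_km\rfloor$ equally likely contexts. Auer et al. (2002) construct a random $k$-armed problem that forces regret $\Omega(\sqrt{kt})$ in $t\ge k$ rounds. Put an independent copy at each context, with $t=\lfloor T/(2q)\rfloor$. Each context is visited $t$ times with probability at least $1/2$, so the regret is $\Omega(\sqrt{kqT})$ for $T\ge2kq$.

### 4.2 Rewards of unknown smoothness

Let $\mathcal X=[0,1]^d$, with $D$ arbitrary and $k$ fixed. Suppose the mean rewards are $\beta$-Hölder: their Taylor polynomials of degree less than $\beta$ have coefficients bounded by $B$, and error at most $Bz^\beta$ within distance $z$. Both $\beta$ and $B$ are unknown, apart from a bound $\beta\le\bar\beta$. Constants may depend on $k$, $B$ and $\bar\beta$.

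In the epoch of length $n$, use the flat version with the partitions into cubes of side $1,1/2,\dots,1/n$. Let each hypothesis choose the largest of $k$ polynomials of degree at most $\bar\beta$, with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$. Then $\ln m=O(\ln n)$.

Let $f^*$ be the best of all policies. For $n\ge B$, rounded Taylor polynomials on cubes of side $z$ give a hypothesis $f_n$ with $z^{-d}$ pieces and $R(f^*)-R(f_n)=O(z^\beta+1/n)$. The epoch contributes $\tilde O(nz^\beta+\sqrt{nz^{-d}})$ to Theorem 3.1. Taking $z\asymp n^{-1/(2\beta+d)}$ gives
$$\Delta R(\text{Epoch-Reinvest},f^*,T)=\tilde O\big(T^{(\beta+d)/(2\beta+d)}\big)$$
for all $\beta\le\bar\beta$ at once. This is the minimax rate for known $\beta$ (Rigollet & Zeevi, 2010; Hu et al., 2022). Without a margin condition, adaptation therefore costs only logarithms.

### 4.3 Unknown smoothness and unknown margin

This example uses the finer bound of the nested version. Let $k=2$, and let $D$ have a density bounded below on $[0,1]^d$. Suppose the difference $\eta(x)$ of the two mean rewards is $\beta$-Hölder with $\beta\le1$, and that
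$$D(|\eta|\le t)\le Bt^\alpha\quad\text{for all }t>0.\tag{8}$$
All parameters are unknown. For $\alpha>0$, condition (8) gives exact ties probability zero, so it is stronger than the margin condition of Rigollet and Zeevi (2010), which exempts ties.

Let $\mathcal H$ consist of the two constant policies. Obtain $J=d\ell+1$ nested partitions by halving the coordinates in turn.

To construct $f_n$, start from $[0,1]^d$. Split a cube into $2^d$ subcubes whenever $\eta$ takes both signs on it, stopping at side $z_0\asymp n^{-1/(2\beta+d)}$. Use the better constant policy on each final cube.

If $\eta$ takes both signs on a cube of side $z$, then $|\eta|=O(z^\beta)$ throughout it. By (8), these cubes have total probability $O(z^{\alpha\beta})$, so there are $O(z^{\alpha\beta-d})$ of them. Applying the Cauchy–Schwarz inequality on each level gives
$$\sum_i\sqrt{D(g_i)}=\tilde O\big(1+z_0^{\alpha\beta-d/2}\big),\qquad R(f^*)-R(f_n)=O\big(z_0^{\beta(1+\alpha)}\big).$$
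By Theorem 3.1,
$$\Delta R(\text{Epoch-Reinvest},f^*,T)\le T^{o(1)}\Big(\sqrt T+T^{1-\frac{\beta(1+\alpha)}{2\beta+d}}\Big).\tag{9}$$

The second term is necessary when $\alpha\beta\le1$, even with known parameters. We adapt the standard hypercube construction so that it satisfies (8). Take $D$ uniform and $z\asymp T^{-1/(2\beta+d)}$, with $1/z$ an integer. Tile a slab $\{x_1\le\omega\}$, of width $\omega\asymp z^{\alpha\beta}$, by cubes of side $z$. On each cube $c$, set
$$\eta(x)=\pm\tfrac14\operatorname{dist}(x,\partial c)^\beta,$$
with independent uniform signs. Outside the slab, set $\eta(x)=\frac14(x_1-\omega)^\beta$. This function is $\beta$-Hölder, and for $t\le1$,
$$D(|\eta|\le t)=O\big(t^{1/\beta}+\omega\min\{1,t^{1/\beta}/z\}\big)=O(t^\alpha).$$

Use Bernoulli rewards with means $1/2+\eta$ and $1/2$. Flipping one sign changes the law of all observations by Kullback–Leibler divergence $O(Tz^{d+2\beta})=O(1)$. In every round, any algorithm therefore pulls the wrong arm on that cube with probability bounded away from zero. Its average regret is $\Omega(T\omega z^\beta)$, which is the second term of (9).

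That term dominates when $\alpha\beta\le d/2$. So **for $d\ge2$, a single algorithm attains the minimax exponent for all $\beta\le1$ and all $\alpha\le1/\beta$.**

## 5 Conclusion

For piecewise hypotheses, the choice of model can be left to the data at a cost of logarithmic factors, although this is impossible for general nested classes.

The theorem does not retain the $O(\ln T)$ gap-dependent bound of Epoch-Greedy, and no algorithm satisfying (7) can. Let $x$ be uniform on $[0,1]$, and let the two arms pay $1/2$ and $0$. Suppose an algorithm has regret at most $A\ge1$ on this problem. Among $q=\lceil4A\rceil$ equal intervals, there is one in which it never pulls the second arm with probability at least $1/2$. If $T\ge16q$, that interval receives at least $T/(2q)$ contexts with probability at least $3/4$. Raising the second arm's reward to 1 there forces regret at least $T/(16q)$ against a three-piece policy. Hence (7) requires $A\ge\sqrt T/\mathrm{polylog}(T)$.

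Two questions remain open. One is whether the factor $T^{o(1)}$ of the nested version can be made polylogarithmic. The other is the optimal dependence on $J$, which makes our bound for decision trees exponential in the number of attributes.
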